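# Value Activation without Overestimation: Sharp Bias Thresholds for Generalized-activated Double Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Taking the minimum of two critics pushes a value target down, and weighting actions by a non-decreasing activation pushes it back up. The GD3 algorithm and its softmax special case SD3 do both. We ask which activations keep the target from overestimating. For Gaussian critic errors with an *arbitrary* covariance across actions, we determine the worst-case bias of the softmax target exactly, at every temperature. With independent, identically distributed critics whose errors have standard deviation at most $\sigma$, the target never overestimates if and only if the inverse temperature satisfies $\beta\sigma\le 0.8655\ldots$. We then show that no activation offers a better trade-off: for any tolerated amount of overestimation, softmax has the smallest worst-case distance to the max operator. When the noise level is unrestricted, only bounded activations are safe. The sharp bound on $\sup g/\inf g$ is $3+2\sqrt2$ for Gaussian errors that are non-negatively correlated across actions, and $1.9032\ldots$ for arbitrary symmetric errors.

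## Highlights

- The worst-case bias of softmax upon double critics has a closed form.
- Correlation across actions cannot worsen this worst case, although it can for tanh activation.
- Softmax is the optimal activation when the noise level is known.
- Safety at every noise level depends only on the ratio of the largest weight to the smallest.

## 1. Introduction

Actor-critic methods bootstrap from their own value estimates, so errors in a critic enter its next target. Maximizing over noisy estimates causes overestimation (Thrun and Schwartz, 1993), and DDPG (Lillicrap et al., 2015) inherits this problem. TD3 (Fujimoto et al., 2018) responds by taking the smaller of two critics. This gives a simple guarantee. If the critics are unbiased and the target actions are chosen independently of their errors, the expected target is at most the best true value.

TD3 can be too pessimistic. SD3 (Pan et al., 2020) therefore averages the clipped values of several actions with softmax weights. GD3 (Lyu et al., 2021) allows any non-decreasing *activation* $g$ as the weight, and its authors report that polynomial activations often work best. Both papers place the resulting bias relative to that of TD3 or DDPG, which leaves its sign open. Since the weights favor actions with positive errors, the guarantee of TD3 may be lost.

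In this paper, we ask: *how much activation can the second critic pay for?* The main difficulty is dependence. One network produces the errors at all actions, so they are correlated, and every error enters the normalizing sum of the weights.

We make the following contributions.

- We find the exact worst-case bias of the softmax target over all numbers of actions, true values and Gaussian covariances with bounded variances (Theorem 1). The bound extends to every activation with $g'/g\le\beta$ (Corollary 1).
- We prove a dimension-free overlap inequality for Gaussian Gibbs measures, which is what allows negative correlations (Lemma 3).
- We show that softmax attains the best trade-off between overestimation and distance to the max operator (Theorem 2 and Corollary 2).
- We characterize the activations that are safe at every noise level in two error models (Theorem 3).

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 treat known and unknown noise levels. Section 6 applies the results to common activations, and Section 7 concludes.

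## 2. Related Work

Quantitative bias analyses usually assume equal true values and errors that are independent across actions. Lan et al. (2020) compute the bias of a hard maximum over clipped critics for independent uniform errors, extending Thrun and Schwartz (1993). Gan et al. (2021) use the same error model for a soft mellowmax operator. Song et al. (2019) bound how much softmax reduces the bias of a single critic. More recently, Döring et al. (2025) bound the overestimation of Q-learning from below by Gaussian comparison, and Özalp (2026) bounds it from above for a sub-Gaussian critic. The double estimator (van Hasselt, 2010) never overestimates because it selects with one critic and evaluates with the other. Clipped targets use both critics for both purposes.

The closest works are SD3 (Pan et al., 2020, Theorems 3 and 4) and GD3 (Lyu et al., 2021, Theorem 3), which order the biases of different algorithms. We know of no earlier sharp bound or sign criterion for their targets.

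Our proofs draw on ideas from other fields. In the language of disordered systems, Theorem 1 compares a quenched energy with an annealed one. Comets and Yoshida (2006) obtain such a comparison for directed polymers from the FKG inequality, which is unavailable under negative correlations. Gaussian integration by parts for Gibbs measures is standard (see Chatterjee, 2009). The nearest results to Lemma 3 that we know are the lower bounds on squared spin correlations of Okuyama and Ohzeki (2020). Lemma 4 is a convolution argument in the spirit of Choquet and Deny (1960). Theorem 3(a) combines positive regression dependence, as used by Benjamini and Yekutieli (2001), with the link between bounded weight ratios and gain-loss ratios (Bernardo and Ledoit, 2000).

## 3. Preliminaries

We study one backup at a fixed next state. There are $n$ candidate actions with true values $q\in\mathbb R^n$ and positive base weights $\mu_1,\dots,\mu_n$. An *activation* is a non-decreasing function $g:\mathbb R\to(0,\infty)$. The generalized-activated weighting operator is

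$$GA_g(x)=\frac{\sum_i\mu_i\,g(x_i)\,x_i}{\sum_i\mu_i\,g(x_i)},\qquad x\in\mathbb R^n .$$

It is unchanged if $\mu$ or $g$ is multiplied by a positive constant. We write $GA_\beta$ for the softmax case $g(x)=e^{\beta x}$.

The two critics report $q+\xi$ and $q+\xi'$. With $M_i=\min(\xi_i,\xi_i')$, the GD3 target is $GA_g(q+M)$, and

$$\operatorname{bias}(g)=\mathbb E\,GA_g(q+M)-\max_i q_i .$$

An *instance* consists of $n$, $\mu$, $q$ and the law of $(\xi,\xi')$. Since $\mu$ is arbitrary, this covers the importance-sampled targets of SD3 and GD3 conditionally on the sampled actions, provided those actions are independent of the errors.

Let $\pi_i\propto\mu_i g(q_i+M_i)$ be the normalized weights. Because $\sum_i\pi_iq_i\le\max_iq_i$, we always have

$$\operatorname{bias}(g)\le\mathbb E\sum_i\pi_iM_i. \tag{1}$$

Write $x_\pm=\max(\pm x,0)$. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $h=\phi/\bar\Phi$. Then $h'(s)=h(s)(h(s)-s)$. We use the theorem of Sampford (1953) that

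$$0<h'(s)<1\quad\text{and}\quad h''(s)>0\qquad\text{for all real }s. \tag{2}$$

## 4. Activation at a Known Noise Level

### 4.1. How large can the overestimation be?

Fix a noise level $\sigma>0$ and a correlation $\rho\in[0,1)$ between the critics.

**Condition 1.** The pair $(\xi,\xi')$ is centered and jointly Gaussian, with $\operatorname{Cov}(\xi)=\operatorname{Cov}(\xi')=\Sigma$ and $\operatorname{Cov}(\xi,\xi')=\rho\Sigma$. Here $\Sigma$ is any positive semidefinite matrix with $\Sigma_{ii}\le\sigma^2$ for all $i$.

**Definition 1.** The worst-case overestimation $\operatorname{Over}(g)$ is the supremum of $\operatorname{bias}(g)$ over all instances satisfying Condition 1.

A single noiseless action shows that $\operatorname{Over}(g)\ge0$. Thus $g$ never overestimates exactly when $\operatorname{Over}(g)=0$. Set

$$\delta=\sigma\sqrt{\frac{1-\rho}{2}},\qquad B(\beta)=\beta\sigma^2-\delta\,h(\beta\delta).$$

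We have $B(0)<0$, and $B'\ge\sigma^2/2$ by (2). Hence $B$ increases to infinity and has a unique root $\beta_c>0$.

### 4.2. Theoretical Analysis

We begin with two elementary lemmas. The proofs of Theorems 1 and 3 are in Appendix A.

**Lemma 1.** *If $f,g$ are activations and $f/g$ is non-decreasing, then $GA_g(x)\le GA_f(x)$ for every $x$.*

*Proof.* Let $X$ take the value $x_i$ with probability proportional to $\mu_ig(x_i)$, and put $r=f/g$. Then $GA_f(x)-GA_g(x)=\operatorname{Cov}(X,r(X))/\mathbb E\,r(X)$. This is non-negative by Chebyshev's association inequality. ∎

**Lemma 2.** *Let $M_\circ$ be the minimum of two jointly Gaussian $\mathcal N(0,\sigma^2)$ variables with correlation $\rho$. Suppose $g$ grows at most exponentially. For the instances with $q\equiv c$, uniform $\mu$ and $\Sigma=\sigma^2I_n$,*

$$\liminf_{n\to\infty}\operatorname{bias}(g)\ge\frac{\mathbb E[M_\circ\,g(c+M_\circ)]}{\mathbb E\,g(c+M_\circ)} .$$

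*For $g(x)=e^{\beta x}$, the right side equals $B(\beta)$.*

*Proof.* The variable $GA_g(q+M)-c-\frac1n\sum_iM_i$ is non-negative by Lemma 1. By the strong law, it converges to the stated ratio minus $\mathbb EM_\circ$. Fatou's lemma gives the first claim.

Next, $M_\circ=S-|D|$, where the half-sum $S$ and the half-difference $D$ are independent with variances $\sigma^2-\delta^2$ and $\delta^2$. Hence $\mathbb Ee^{\beta M_\circ}=2e^{\beta^2\sigma^2/2}\bar\Phi(\beta\delta)$, whose logarithmic derivative is $B(\beta)$. ∎

The next lemma is the main tool. Its left side is non-negative because $K$ is positive semidefinite. The lemma limits how far positive and negative covariances can cancel.

**Lemma 3 (Overlap inequality).** *Let $S\sim\mathcal N(0,K)$ in $\mathbb R^n$, let $\nu_i>0$, and put $\pi_i=\nu_ie^{S_i}/\sum_j\nu_je^{S_j}$. Then*

$$\mathbb E\sum_{i,j}\pi_i\pi_jK_{ij}\ \ge\ \mathbb E\sum_{i,j}\pi_i\pi_j\frac{K_{ij}^2}{1+3K_{ii}} .$$

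*Proof.* Write $S_i=v_i\cdot G$, where $G$ is a standard Gaussian vector and $K_{ij}=v_i\cdot v_j$. Let $w_i=1/(1+3K_{ii})$, and define

$$\bar v=\sum_i\pi_iv_i,\qquad \Gamma=\sum_i\pi_iv_iv_i^\top-\bar v\bar v^\top,$$

$$\ell_i=v_i\cdot(G+2\bar v-v_i),\qquad y=\sum_i\pi_iw_i\ell_iv_i .$$

The left side of the lemma is $\mathbb E|\bar v|^2$. Call the right side $A$. We show that $\mathbb E[\bar v\cdot y]=A$ and $\mathbb E|y|^2\le A$. The lemma then follows from $0\le\mathbb E|\bar v-y|^2\le\mathbb E|\bar v|^2-A$.

Fix $i,j$, and write the product of $\pi_i\pi_j$ and the density of $G$ as $e^{-U}$. Then

$$\nabla U=G+2\bar v-v_i-v_j,\qquad\nabla^2U=I+2\Gamma .$$

The function $e^{-U}$ has Gaussian decay. Integration by parts therefore gives

$$\int\nabla U\,e^{-U}=0,\qquad\int\nabla U\,\nabla U^\top e^{-U}=\int\nabla^2U\,e^{-U}.$$

Since $\ell_i=v_i\cdot\nabla U+K_{ij}$ and $\ell_j=v_j\cdot\nabla U+K_{ij}$, we obtain

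$$\mathbb E[\pi_i\pi_j\ell_i]=K_{ij}\,\mathbb E[\pi_i\pi_j],$$

$$\mathbb E[\pi_i\pi_j\ell_i\ell_j]=\mathbb E\big[\pi_i\pi_j\,(K_{ij}+K_{ij}^2+2v_i^\top\Gamma v_j)\big].$$

The first identity yields $\mathbb E[\bar v\cdot y]=A$. With $H=\sum_i\pi_iw_iv_iv_i^\top$, the second yields

$$\mathbb E|y|^2=\mathbb E\sum_{i,j}\pi_i\pi_jw_iw_j(1+K_{ij})K_{ij}^2+2\,\mathbb E\operatorname{tr}(\Gamma H^2).$$

For the first term, $K_{ij}\le\sqrt{K_{ii}K_{jj}}$ gives

$$w_iw_j(1+K_{ij})\le\tfrac12w_i^2(1+K_{ii})+\tfrac12w_j^2(1+K_{jj}).$$

For the second term, $\Gamma\preceq\sum_j\pi_jv_jv_j^\top$ and Jensen's inequality give

$$\operatorname{tr}(\Gamma H^2)\le\sum_j\pi_j\Big|\sum_i\pi_iw_iK_{ij}v_i\Big|^2\le\sum_{i,j}\pi_i\pi_jw_i^2K_{ii}K_{ij}^2 .$$

Therefore $\mathbb E|y|^2\le\mathbb E\sum_{i,j}\pi_i\pi_jw_i^2(1+3K_{ii})K_{ij}^2=A$. ∎

We can now state the exact bias bound.

**Theorem 1 (Worst-case bias of softmax).** *For every $\beta>0$,*

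$$\operatorname{Over}(e^{\beta x})=\max\{0,\ \beta\sigma^2-\delta\,h(\beta\delta)\}.$$

*In particular, the softmax target never overestimates if and only if $\beta\le\beta_c$.*

*Proof.* The proof is given in Appendix A.1. ∎

**Remark 1:** For independent critics, $\beta_c\sigma=\sqrt2\,t=0.8655\ldots$, where $t=0.6120\ldots$ solves $h(t)=2t$. As $\rho\to1$, the two critics merge and the worst-case bias tends to $\beta\sigma^2$.

**Remark 2:** The bound does not depend on the number of actions, the importance weights or the true values. Above the threshold, it is approached by many equally good actions with independent errors.

Lemma 1 transfers the bound to other activations.

**Corollary 1.** *If $g(x+d)\le e^{\beta d}g(x)$ for all $x$ and all $d\ge0$, then $\operatorname{Over}(g)\le B(\beta)_+$.*

The hypothesis of Corollary 1 turns out to be necessary up to a constant factor. To prove this, we smooth the activation.

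**Lemma 4.** *Let $\beta>0$. Let $Y$ be a non-constant random variable with all exponential moments finite and $\mathbb E[Ye^{\beta Y}]=0$. Suppose that $g$ or $Y$ is bounded. Put*

$$\kappa(t)=\mathbb E[Ye^{\beta Y}\mathbf 1_{Y>t}],\qquad u(x)=e^{-\beta x}g(x),\qquad J(x)=\int u(x+t)\kappa(t)\,dt.$$

*Then $\kappa$ is non-negative, is positive near $0$, and decays faster than any exponential. Moreover $J$ is finite, and*

$$J(x_2)-J(x_1)=\int_{x_1}^{x_2}e^{-\beta x}\,\mathbb E[Yg(x+Y)]\,dx .$$

*Proof.* For $t<0$ we have $\kappa(t)=-\mathbb E[Ye^{\beta Y}\mathbf 1_{Y\le t}]$. Since $Y$ takes both signs, the claims on $\kappa$ follow, and so does the finiteness of $J$. By Fubini's theorem, $J(x)=\mathbb E[Ye^{\beta Y}\int_x^{x+Y}u]$. Hence

$$J(x_2)-J(x_1)=\int_{x_1}^{x_2}\mathbb E\big[Ye^{\beta Y}(u(x+Y)-u(x))\big]\,dx,$$

and the term containing $u(x)$ has mean zero. ∎

**Theorem 2 (No activation beats softmax).** *Let $\beta\ge\beta_c$. There is a constant $C_0=C_0(\beta,\sigma,\rho)\ge1$ such that every activation with $\operatorname{Over}(g)\le B(\beta)$ has the following properties.*

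*(i) For all $x$ and all $d\ge0$, we have $g(x+d)\le C_0e^{\beta d}g(x)$.*

*(ii) Fix any $\mu$ and $q$, and let $\Delta=\max_iq_i-\min_iq_i$. Every closed interval of length $L>0$ contains a level $c$ such that*

$$GA_g(q+c)\le GA_\beta(q+c)+\frac{\Delta^2\,(1+\ln C_0+2\beta\Delta)}{4L}.$$

*Proof.* (i) By Lemma 1, $\min(g,N)$ also satisfies the hypothesis for every $N>0$. Since $C_0$ will not depend on $g$, we may assume that $g$ is bounded.

Take $Y=M_\circ-B(\beta)$. Lemma 2 gives $\mathbb E[Ye^{\beta Y}]=0$ and $\mathbb E[Yg(x+Y)]\le0$ for all $x$. By Lemma 4, $J$ is non-increasing. Since $g$ is non-decreasing,

$$J(x)\ge k_1u(x),\qquad\text{where }k_1=\int_0^\infty e^{-\beta t}\kappa(t)\,dt>0.$$

Choose $T>0$ with $\int_T^\infty\kappa\le k_1/2$, and put $k_2=\int_{-\infty}^Te^{\beta(T-t)}\kappa(t)\,dt$. For $t>T$ we have $u(x+t)\le J(x+t)/k_1\le J(x)/k_1$. For $t\le T$ we have $u(x+t)\le e^{\beta(T-t)}u(x+T)$. Integrating against $\kappa$ gives $J(x)\le J(x)/2+k_2u(x+T)$. Consequently, for $d\ge0$,

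$$k_1u(x+d)\le J(x+d)\le J(x-T)\le2k_2u(x).$$

This proves (i) with $C_0=2k_2/k_1$.

(ii) We may assume $\Delta>0$. Put

$$\beta'=\beta+\frac{1+\ln C_0+2\beta\Delta}{L},\qquad v=GA_{\beta'}(q).$$

Let $Y$ equal $q_i-v$ with probability proportional to $\mu_i$. Then $\mathbb E[Ye^{\beta'Y}]=0$, so Lemma 4 applies with $\beta'$. The kernel $\kappa$ vanishes outside $[-\Delta,\Delta]$. Hence $e^{\beta'x}J(x)$ lies between $k\,g(x-\Delta)$ and $k\,g(x+\Delta)$ for a constant $k>0$.

Suppose that $GA_g(q+c)\ge v+c$ for every $c$ in the given interval. Then $\mathbb E[Yg(x+Y)]\ge0$ on an interval $[x_0,x_0+L]$. So $J(x_0+L)\ge J(x_0)$, which implies

$$g(x_0+L+\Delta)\ge e^{\beta'L}g(x_0-\Delta).$$

By (i), $\beta'L\le\ln C_0+\beta(L+2\Delta)$. This contradicts the choice of $\beta'$.

Hence some $c$ in the interval has $GA_g(q+c)<v+c=GA_{\beta'}(q+c)$. The derivative of $GA_\beta(q+c)$ in $\beta$ is the variance of $q$ under the softmax weights, which is at most $\Delta^2/4$. The claim follows. ∎

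For a family $\mathcal F$ of pairs $(\mu,q)$, define the worst-case noiseless distance to the max operator by

$$\operatorname{Dist}_{\mathcal F}(g)=\sup_{(\mu,q)\in\mathcal F}\big[\max_iq_i-GA_g(q)\big].$$

**Corollary 2.** *Suppose $\mathcal F$ is closed under adding constants to $q$, and let $\varepsilon\ge0$. Among all activations with $\operatorname{Over}(g)\le\varepsilon$, softmax with $\beta=B^{-1}(\varepsilon)$ minimizes $\operatorname{Dist}_{\mathcal F}$.*

*Proof.* This softmax satisfies the constraint by Theorem 1. Optimality follows by letting $L\to\infty$ in Theorem 2(ii). ∎

**Remark 3:** This is consistent with the finding of Lyu et al. (2021) that the best activation depends on the task. At equal worst-case overestimation, another activation may be closer to the maximum at particular value levels. By Theorem 2, an advantage of size $\eta$ can only persist over an interval of levels of length $O(1/\eta)$.

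## 5. Activation at an Unknown Noise Level

Every softmax overestimates once the noise is large enough. Can some other activation keep the guarantee of TD3 at all noise levels?

### 5.1. Bounded activations upon double critics

Let $R(g)=\sup g/\inf g\in[1,\infty]$. Let $R_*=1.9032\ldots$ be the positive root of $R^3+R^2-5R-1$.

**Theorem 3 (Safety at every noise level).**

*(a) Consider all instances in which $\xi$ and $\xi'$ are independent $\mathcal N(0,\Sigma)$ vectors and $\Sigma$ has non-negative entries of any size. Then $\operatorname{bias}(g)\le0$ on all of them if and only if $R(g)\le3+2\sqrt2$.*

*(b) Consider all instances in which $\xi$ and $\xi'$ are independent and each of their coordinates is integrable and symmetric about $0$. The two critics may have different laws, with any dependence across actions. Then $\operatorname{bias}(g)\le0$ on all of them if and only if $R(g)\le R_*$.*

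*Proof.* The proof is given in Appendix A.2. ∎

GD3 adds a constant $b$ to its activations, and Theorem 3 says exactly how large it must be. For $b>1$, the activation $\tanh(\beta x)+b$ has $R=(b+1)/(b-1)$.

**Corollary 3.** *Let $\beta>0$ and $b>1$. The activation $\tanh(\beta x)+b$ never overestimates in model (a) if and only if $b\ge\sqrt2$. It never overestimates in model (b) if and only if $b\ge(R_*+1)/(R_*-1)=3.214\ldots$.*

### 5.2. Negatively correlated errors

For softmax, independent errors already realize the worst case. This is false for general activations.

**Corollary 4.** *Let $R(g)=3+2\sqrt2$, and let $\xi,\xi'$ be independent $\mathcal N(0,\Sigma)$ vectors. Then $g$ never overestimates when $\Sigma$ is diagonal, but it overestimates on an instance with two negatively correlated actions.*

*Proof.* The first claim follows from Theorem 3(a). For the second, let $X,X'$ be independent standard normals, with minimum $U$ and maximum $V$. We have $\mathbb EU=-1/\sqrt\pi$. Also $\mathbb E|U|=\sqrt{2/\pi}$, because $|U|$ and $|V|$ have the same law and sum to $|X|+|X'|$. Hence

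$$\frac{\mathbb EU_-}{\mathbb EU_+}=\frac{\sqrt2+1}{\sqrt2-1}=3+2\sqrt2 . \tag{3}$$

Take $q=0$, $\mu=(\eta,1)$, $\xi=\sigma X\,(1,-\eta^2)$ and $\xi'=\sigma X'\,(1,-\eta^2)$. Then $M=\sigma(U,-\eta^2V)$. Write $R=R(g)$, and let $g_\infty(x)$ equal $R$ for $x>0$ and $1$ otherwise. By dominated convergence,

$$\lim_{\eta\to0}\lim_{\sigma\to\infty}\frac{\operatorname{bias}(g)}{\eta\sigma}=\mathbb E\frac{U\,g_\infty(U)}{g_\infty(-V)}=R\,\mathbb EU_+-\mathbb EU_-+\Big(1-\frac1R\Big)\mathbb E[U_-\mathbf 1_{V<0}].$$

The first two terms cancel by (3), and the last is positive. ∎

## 6. Consequences for Common Activations

The numbers in this section are evaluations of the formulas above.

### 6.1. How does correlation between the critics affect the threshold?

The safe range shrinks quickly as the critics become alike.

| Correlation $\rho$ | $0$ | $0.5$ | $0.9$ |
|---|---|---|---|
| Threshold $\beta_c\sigma$ | $0.8655$ | $0.478$ | $0.184$ |

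### 6.2. When are the activations of GD3 safe?

Take independent critics. Corollary 1 gives the following guarantees for activations from the search grid of Lyu et al. (2021). We use $x_+$ in the polynomials so that they are positive and non-decreasing on $\mathbb R$.

| Activation | $\sup g'/g$ | No overestimation for any $\Sigma$ if |
|---|---|---|
| $e^{0.05x}+b$, with $b\ge0$ | $0.05$ | $\sigma\le17.3$ |
| $0.05x_+^2+2$ | $0.158$ | $\sigma\le5.47$ |
| $0.05x_+^3+2$ | $0.464$ | $\sigma\le1.86$ |

The first row is sharp up to rounding, as Lemma 2 shows when $c\to\infty$. Adding a constant to an exponential therefore does not improve its worst case. All three activations are unbounded, so each overestimates at some noise level. In contrast, $\tanh(0.1x)+2$ has $R=3$. It is safe throughout model (a), but not throughout model (b).

## 7. Conclusion

We have determined how much activation a pair of clipped critics can support. At a known Gaussian noise level, softmax has an explicit worst-case bias and gives the optimal trade-off with distance to the max operator. At an unknown noise level, safety is equivalent to an explicit bound on the ratio of the weights.

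The results concern one backup, with candidate actions that are independent of the critic errors. They do not cover an actor trained on those errors, or the accumulation of errors over many backups. It also remains open to extend Theorem 1 to three or more critics, and to find the constant in Theorem 3(a) when negative correlations are allowed.

## Appendix A. Omitted proofs

### A.1. Proof of Theorem 1

For $s>0$, put $m(s)=h(s)-s$. By (2), $m$ is positive and decreasing. We need a one-dimensional estimate.

**Lemma 5.** *Fix $s>0$, write $m=m(s)$, and let $p(x)=\phi(x)e^{-s|x|}$. There is an even $C^2$ function $k$ such that $k$ and $k'$ have Gaussian decay and*

$$k''(x)=(|x|-m)\,p(x),\qquad 0\le k(x)\le\frac{\max(s,m)}{1+3s^2}\,p(x).$$

*Proof.* For $y\ge0$ we have $p(y)=e^{s^2/2}\phi(y+s)$. It follows that $\int_0^\infty(y-m)p(y)\,dy=0$. Define

$$k(x)=\int_{|x|}^\infty(y-|x|)(y-m)\,p(y)\,dy .$$

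For $x\ge0$, we get $k'(x)=-\int_x^\infty(y-m)p(y)\,dy\le0$, with $k'(0)=0$. So $k$ is $C^2$ and non-negative, and it has the stated second derivative and decay.

Let $z=|x|+s$. Direct integration gives

$$k(x)=e^{s^2/2}\big[\bar\Phi(z)-h(s)\big(\phi(z)-z\bar\Phi(z)\big)\big].$$

Therefore

$$\frac{k(x)}{p(x)}=\frac1{h(z)}-\frac{h(s)h'(z)}{h(z)^2}\le\frac1{4h(s)h'(z)}\le\frac1{4h(s)h'(s)} .$$

The first inequality is $t-at^2\le1/(4a)$, and the second uses $h''>0$. It remains to prove

$$4h(s)h'(s)\max(s,m)\ge1+3s^2. \tag{4}$$

Suppose first that $s\le0.64$. Since $h'=hm$, the left side of (4) is at least $4h'(s)^2$. As $h'$ is increasing, the following values, computed from normal tables, settle this range.

| Range of $s$ | $h'$ at the left endpoint | Lower bound on $4h'(s)^2$ | Upper bound on $1+3s^2$ |
|---|---|---|---|
| $[0,\,0.45]$ | $2/\pi>0.636$ | $1.617$ | $1.6075$ |
| $[0.45,\,0.6]$ | $>0.723$ | $2.090$ | $2.08$ |
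| $[0.6,\,0.64]$ | $>0.747$ | $2.232$ | $2.2288$ |

Now suppose that $s\ge0.64$. Then $h'(s)\ge h'(0.64)=0.753\ldots>3/4$. Also $h''=h\,(2m^2+sm-1)>0$, so $3m\max(s,m)\ge2m^2+sm>1$. Hence

$$h(s)\max(s,m)=(s+m)\max(s,m)\ge s^2+\tfrac13 ,$$

and (4) follows. ∎

*Proof of Theorem 1.* The lower bound follows from Lemma 2 and $\operatorname{Over}\ge0$. For the upper bound, multiply all values and errors by $\beta$. This reduces the claim to $\beta=1$.

**Step 1: decomposition.** Let $S=(\xi+\xi')/2$ and $D=(\xi-\xi')/2$. These Gaussian vectors are independent, with

$$\operatorname{Cov}(D)=C:=\frac{1-\rho}2\,\Sigma,\qquad\operatorname{Cov}(S)=\theta C,\qquad\theta=\frac{1+\rho}{1-\rho}\ge1 .$$

Put $s_i=\sqrt{C_{ii}}\le\delta$ and $\nu_i=\mu_ie^{q_i}$. Then $M_i=S_i-|D_i|$ and $\pi_i\propto\nu_ie^{S_i-|D_i|}$. Define

$$E_i=\frac{\theta}{1+3s_i^2}\,\mathbb E\sum_j\pi_i\pi_jC_{ij}^2 .$$

We will show that the half-sum $S$ saves at least $\sum_iE_i$, while the half-difference $D$ costs at most this amount.

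**Step 2: the half-sum.** Since $\partial\pi_i/\partial S_j=\pi_i(\mathbf 1_{i=j}-\pi_j)$, Gaussian integration by parts gives

$$\mathbb E\sum_i\pi_iS_i=\mathbb E\sum_i\pi_i\theta s_i^2-\mathbb E\sum_{i,j}\pi_i\pi_j\,\theta C_{ij}.$$

Apply Lemma 3 conditionally on $D$, with $K=\theta C$ and weights $\nu_ie^{-|D_i|}$. Since $\theta\ge1$, we have $\theta^2/(1+3\theta s_i^2)\ge\theta/(1+3s_i^2)$. So the subtracted term is at least $\sum_iE_i$, and

$$\mathbb E\sum_i\pi_iM_i\le\sum_i\Big(\mathbb E\big[\pi_i(\theta s_i^2-|D_i|)\big]-E_i\Big). \tag{5}$$

Indices with $s_i=0$ contribute zero to the right side.

**Step 3: the half-difference.** Fix $i$ with $s=s_i>0$, and write $m=m(s)$ and $X=D_i/s$. Gaussian regression gives $D_j=D_j^\perp+r_jX$, where $r_j=C_{ij}/s$ and $X$ is independent of $(S,D^\perp)$. Condition on $(S,D^\perp)$, and set

$$z_j(x)=\nu_je^{S_j-|D_j^\perp+r_jx|},\qquad Z(x)=\sum_jz_j(x).$$

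Away from finitely many kinks, $z_j''=r_j^2z_j$. There we have

$$\Big(\frac1Z\Big)''=\frac{2(Z')^2}{Z^3}-\frac{Z''}{Z^2}\ge-\frac{\sum_jr_j^2z_j}{Z^2}.$$

At each kink $Z'$ jumps down, so $(1/Z)'$ jumps up. The inequality therefore holds on all of $\mathbb R$ in the sense of distributions.

The function $1/Z$ and its derivative grow at most exponentially, so we may integrate by parts twice against the function $k\ge0$ of Lemma 5. This gives

$$\int\frac{(m-|x|)\,p}{Z}\,dx=-\int\frac{k''}{Z}\,dx\le\int k\,\frac{\sum_jr_j^2z_j}{Z^2}\,dx\le\frac{\max(s,m)}{1+3s^2}\int p\,\frac{\sum_jr_j^2z_j}{Z^2}\,dx .$$

Multiply by $\nu_ie^{S_i}$, and note that $\nu_ie^{S_i}p(x)=z_i(x)\phi(x)$. Taking expectations yields

$$\mathbb E[\pi_i(m-|X|)]\le\frac{\max(s,m)}{1+3s^2}\,\mathbb E\sum_j\pi_i\pi_jr_j^2=\frac{\max(s,m)}{\theta s^2}\,E_i . \tag{6}$$

**Step 4: combination.** We have the pointwise bound

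$$\theta s^2-s|X|\le s(\theta s-m)_++\frac{\theta s^2}{\max(\theta s,m)}\,(m-|X|).$$

If $\theta s\ge m$, this is an equality. Otherwise the right side is $\theta s^2-(\theta s/m)\,s|X|$, and $\theta s/m<1$.

Multiply by $\pi_i$ and take expectations. Using (6) and $\max(s,m)\le\max(\theta s,m)$, we obtain

$$\mathbb E\big[\pi_i(\theta s_i^2-|D_i|)\big]\le s_i\big(\theta s_i-m(s_i)\big)_+\,\mathbb E\pi_i+E_i .$$

Because $m$ is decreasing, the function $s(\theta s-m(s))_+$ is non-decreasing. At $s=\delta$ it equals $B(1)_+$, since $(1+\theta)\delta^2=\sigma^2$. Substituting into (5) gives $\mathbb E\sum_i\pi_iM_i\le B(1)_+$. Inequality (1) completes the proof. ∎

### A.2. Proof of Theorem 3

For the two sufficiency proofs, write $R=R(g)$ and normalize so that $1\le g\le R$ and $\sum_j\mu_j=1$. Let

$$W=\sum_j\mu_jg(q_j+M_j)\in[1,R].$$

By (1), it is enough to show that $\mathbb E[M_i\,g(q_i+M_i)/W]\le0$ for each $i$.

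**Sufficiency in (a).** We may assume $\Sigma_{ii}>0$. The regression coefficients $\Sigma_{ij}/\Sigma_{ii}$ are non-negative, so $\mathbb E[1/W\mid\xi_i,\xi_i']$ is non-increasing in both arguments. It is also symmetric in them.

Given $M_i=y$, the larger of $\xi_i,\xi_i'$ is a normal variable conditioned to exceed $y$. Its law is stochastically increasing in $y$. Hence $\chi(y)=\mathbb E[1/W\mid M_i=y]$ is positive and non-increasing. It follows that

$$y\,g(q_i+y)\,\chi(y)\le\chi(0)\,(Ry_+-y_-)\qquad\text{for all }y.$$

By the moment computation (3), the right side has non-positive mean at $y=M_i$ when $R\le3+2\sqrt2$.

**Necessity in (a).** Suppose that $g$ never overestimates. By Lemma 1, neither does $g_N=\min(g,N)$. Let $U$ be the minimum of two independent standard normals. Lemma 2 gives $\mathbb E[U\,g_N(\sigma U)]\le0$ for every $\sigma$. Letting $\sigma\to\infty$ yields

$$(\sup g_N)\,\mathbb EU_+\le(\inf g_N)\,\mathbb EU_- .$$

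Now let $N\to\infty$ and use (3).

**Sufficiency in (b).** The function

$$F(R)=R-\frac4{1+R}-\frac1R=\frac{R^3+R^2-5R-1}{R(1+R)}$$

is increasing on $(0,\infty)$ and vanishes at $R_*$.

Fix $i$. Since $\xi_i$ is symmetric, we can generate $\xi$ as follows. Draw $t_1$ from the law of $|\xi_i|$. Draw $\xi^+$ and $\xi^-$ from the conditional laws of $\xi$ given $\xi_i=t_1$ and $\xi_i=-t_1$. Then select one of them with a fair coin. Generate $\xi'$ independently in the same way, with magnitude $t_2$.

Condition on everything except the two coins. Denote the four possible values of $W$ by $W_{++},W_{+-},W_{-+},W_{--}$, and put $t=\min(t_1,t_2)$. Then $M_i=t$ in the case $++$, and $M_i\le-t$ in the other cases. The conditional mean of $M_i\,g(q_i+M_i)/W$ is therefore at most

$$\frac t4\Big(\frac R{W_{++}}-\frac1{W_{+-}}-\frac1{W_{-+}}-\frac1{W_{--}}\Big). \tag{7}$$

Let $a_j=g(q_j+\xi_j^+)$ and $a_j'=g(q_j+\xi_j'^{+})$. Since $g$ is non-decreasing, $W_{++}=\sum_j\mu_j\min(a_j,a_j')$, and

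$$W_{+-}+W_{-+}\le\sum_j\mu_j(a_j+a_j')\le W_{++}+R .$$

Write $w=W_{++}\ge1$. Using $1/x+1/y\ge4/(x+y)$ and $W_{--}\le R$, the bracket in (7) is at most

$$\frac1w\Big(R-\frac{4w}{w+R}-\frac wR\Big)\le\frac{F(R)}w .$$

This is non-positive when $R\le R_*$.

**Necessity in (b).** If $R(g)>R_*$, choose $x_0<x_1$ with $r=g(x_1)/g(x_0)>R_*$. Normalize so that $g(x_0)=1$, and put $d=x_1-x_0$. Let $\epsilon,\epsilon'$ be independent fair signs. For $T\ge d$ and $\eta>0$, take three actions with

$$q\equiv x_1,\qquad\mu=(\eta,\tfrac12,\tfrac12),\qquad\xi=\epsilon\,(T,-d,0),\qquad\xi'=\epsilon'\,(T,0,-d).$$

The last two actions have clipped errors at least $-d$. Their total activated weight is $1$, $(1+r)/2$ or $r$, according as two, one or none of the signs are positive.

If both signs are positive, the first action has clipped error $T$ and activated weight at least $\eta r$. Otherwise it has clipped error $-T$ and activated weight at most $\eta$. Thus

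$$\operatorname{bias}(g)\ge\frac{T\eta}4\Big(\frac r{1+\eta r}-\frac4{1+r}-\frac1r\Big)-d .$$

As $\eta\to0$, the bracket tends to $F(r)>0$. Fix $\eta$ so that the bracket is positive, and take $T$ large. The bias is then positive. ∎
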